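\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Tests of exogeneity in censored duration models\\ with general covariates, instruments and treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Suppose that a right censored duration follows the nonseparable model $T=\varphi(X,Z,U)$, and that an instrument $W$ is available to test whether the treatment $Z$ is exogenous. Crommen, Florens and Van Keilegom obtained tests with power at the $n^{-1/2}$-rate when $X$, $W$ and $Z$ are all categorical, and left the continuous case open. We construct tests for which these variables can be discrete, continuous or neither. The distribution of $(X,Z)$ is arbitrary on a bounded set of dimension $d$, and the conditional law of the other observables is H\"older of order $\alpha$ in total variation. For $\alpha>d/4$, we derive an i.i.d.\ representation of the test process and prove that a multiplier bootstrap has the correct level uniformly over nondegenerate null distributions. Under a continuity condition, we also obtain Gaussian limits under the null and under $n^{-1/2}$-alternatives. The threshold is exact: with $d$ continuous covariates and $\alpha\le d/4$, there is a smooth $n^{-1/2}$-alternative against which every uniformly valid test has trivial power. For categorical data, our limiting covariance is never larger than that of the existing tests.
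\end{abstract}

\section{Introduction}

When individuals choose their own treatment, a comparison of durations across treatment levels mixes the effect of the treatment with selection into it. Instrumental variable (IV) methods separate the two, but in nonparametric models they are costly in precision. It is therefore useful to test whether they are needed.

We work with the model
\begin{equation}\label{model}
T=\varphi(X,Z,U),
\end{equation}
in which $X$ contains baseline covariates, $Z$ is the treatment and $\varphi$ is strictly increasing in its last argument. The error $U$ is uniform on $[0,1]$ and independent of $(X,W)$, where $W$ is an instrument. A censoring time $C$ is present, and the data are $n$ independent copies of $(Y,\Delta,X,W,Z)$, with $Y=\min\{T,C\}>0$ and $\Delta=\one(T\le C)$. The treatment is called exogenous if $Z\indep U\mid X$.

The closest work is that of \citet{CFV}, henceforth CFV. They test whether the conditional rank $V_T=F_{T\mid X,Z}(T\mid X,Z)$ is independent of $(X,W)$, an idea that \citet{FFV} introduced for uncensored one-dimensional variables without covariates. The main theorem of CFV is the weak convergence of their test process at the $n^{-1/2}$-rate. It requires $X$, $W$ and $Z$ to have finite supports, and they name the removal of this restriction as the first direction for future research. Their bootstrap imposes the stronger hypothesis $V_T\indep(X,W,Z)$ and is assessed by simulation. Other nonparametric tests concern uncensored data and a single conditional mean or quantile \citep{BH,FHP,SY}. In the most recent of these, \citet{SY} obtain a Gaussian limit with $d$ continuous regressors when the regression function and the regressor density have smoothness of even order above $\max\{3d/4,d-2\}$.

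We remove the finite support restriction and determine how much smoothness has to replace it. If $(X,Z)$ lies in a set of dimension $d$, then H\"older smoothness $\alpha>d/4$ in $(X,Z)$ suffices. No density is assumed for $(X,Z)$, so the treatment may, for instance, be a number of training hours with an atom at zero. The dimension of the instrument does not enter the condition. The bootstrap is proved to be valid under the null hypothesis itself, without any differentiability in time, and censoring may depend on a categorical instrument. Conversely, the $n^{-1/2}$-rate is lost when $\alpha\le d/4$. Our statistics differ from those of CFV, and Proposition \ref{compare} compares the two for categorical data.

The exponent $d/4$ is known from the estimation of bilinear functionals such as the expected conditional covariance \citep{R08,R09}, where it is also attained by undersmoothing and sample splitting \citep{NR,MBKW}. Those results do not cover our problem, which involves a process of nonlinear and nonsmooth functionals of a censored conditional law. We use the fact that smoothing on the rank scale preserves the null hypothesis exactly and makes these functionals analytic. Several known tools can then be combined: a first-order correction \citep[see][for functionals of conditional distributions]{EG}, a jackknife of high order \citep{JH,Kol}, expansions in $p$-variation \citep{Dud,OPP} and barycentric spanners \citep{AK}. The lower bound adapts the mixture argument of \citet{R09}.

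Section \ref{sectest} constructs the statistics. Section \ref{secdist} contains the limiting distributions, the bootstrap and the lower bound, and Section \ref{secconc} discusses what remains open. The longer proofs are in the Appendix.

\section{The test statistics}\label{sectest}

When model \eqref{model} is identified, Proposition 1 of CFV shows that exogeneity is equivalent to
$$H_0: V_T\indep(X,W).$$
Identification serves only to interpret $H_0$. With inequalities between vectors read componentwise, $H_0$ states that
$$D(v,x,w)=\PP(V_T\le v,X\le x,W\le w)-v\,\PP(X\le x,W\le w)$$
vanishes identically. As in CFV, we leave out the largest ranks. Fix $0<v_0<v_1<v_2<1$ and let $\Theta$ be the set of all $\theta=(v,x,w)$ with $0\le v\le v_0$.

Write $S=(X,Z)$ and $O=(Y,\Delta,W)$, and let $P_s$ be the law of $O$ given $S=s$. Further, let $F_s=F_{T\mid X,Z}(\cdot\mid s)$, $t_s(v)=\inf\{t\ge0:F_s(t)\ge v\}$ and $\tau_s=t_s(v_2)$. The instrument is a Euclidean random vector. We choose a finite Borel partition $\mathcal B$ of its range and denote by $B$ the element that contains $W$. For some $d>0$ and $L\ge1$, we assume the following.
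\begin{enumerate}[label=(A\arabic*),series=ass]
\item\label{Adim} $S$ takes values in a set $\mathcal S\subseteq[-1,1]^q$ which, for each $h\in(0,1]$, can be covered by at most $Lh^{-d}$ cubes of side $h$.
\item\label{Acens} $C\indep(T,W)\mid X,Z,B$.
\item\label{Afollow} For all $s\in\mathcal S$, $F_s$ is continuous, and $P_s(Y\ge\tau_s,W\in b)\ge1/L$ for every $b$ in $\mathcal B_s=\{b\in\mathcal B:P_s(W\in b)>0\}$.
\end{enumerate}
Assumption \ref{Adim} always holds with $d=q$. Categorical components do not count towards $d$, and a finite set satisfies it for every $d>0$. If $\mathcal B$ has one element, \ref{Acens} is the censoring assumption of CFV. If $W$ is categorical and $B=W$, it is the weaker condition $T\indep C\mid X,W,Z$. The censoring time may have atoms.

We first express $D$ through the observable laws $P_s$. For a finite, possibly signed, measure $Q$ on the range of $O$, write $Q[f]=\int f\,dQ$. For a bounded function $g$, let
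$$H_b^g(t)=Q[g(W)\one(Y\ge t,W\in b)],\qquad N_b^g(t)=Q[g(W)\Delta\one(Y\le t,W\in b)],$$
and omit the superscript when $g=1$. With integrals taken over $(0,t]$, define
\begin{gather}
\Lambda_b(t)=\int_0^t\frac{dN_b}{H_b},\qquad R_b^g(t)=\int_0^t\left(\frac{dN_b^g}{H_b}-\frac{H_b^g\,dN_b}{H_b^2}\right),\nonumber\\
\bar F_Q^g(t)=\sum_{b:H_b(0)\ne0}\exp\{-\Lambda_b(t)\}\left[H_b^g(0)-H_b(0)R_b^g(t)\right].\label{Fbar}
\end{gather}
Finally, put $F_Q=1-\bar F_Q^1$, $A_Q^g=Q[g(W)]\bar F_Q^1-\bar F_Q^g$ and $g_w=\one(\cdot\le w)$.

\begin{proposition}\label{ident}
Under \ref{Acens} and \ref{Afollow}, $\bar F^g_{P_s}(t)=\E[g(W)\one(T>t)\mid S=s]$ for $t\le\tau_s$. Hence $F_{P_s}=F_s$ on $[0,\tau_s]$ and, for $v\le v_2$,
$$D(v,x,w)=\E\left[\one(X\le x)A^{g_w}_{P_S}(t_S(v))\right].$$
\end{proposition}
\begin{proof}
Fix $b\in\mathcal B_s$. Let $f^g(t)=\E[g(W)\one(T>t,W\in b)\mid S=s]$, which is continuous, and $\bar G(t)=\PP(C\ge t\mid S=s,B=b)$. By \ref{Acens}, $H_b^g=\bar Gf^g$ and $dN_b^g=-\bar G\,df^g$. Thus $d\Lambda_b=-d\log f^1$ and $dR_b^g=-d(f^g/f^1)$, so the term of \eqref{Fbar} indexed by $b$ equals $f^g(t)$. It follows that $A^g_{P_s}(t)$ is the conditional covariance of $g(W)$ and $\one(T\le t)$, which gives the last claim.
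\end{proof}

\subsection{Estimation}\label{secest}

Let $\sigma=1/\log n$, let $\Phi$ be the standard normal distribution function, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. We replace $A_Q^g(F_Q^{-1}(v))$ by a smoothed version and add its first-order correction:
$$\psi^\tau_{v,g}(Q)=\int_0^\tau\Phi\left(\frac{v-F_Q}{\sigma}\right)dA_Q^g,\qquad
\Gamma^\tau_{v,g}(o;Q)=\psi^\tau_{v,g}(Q)+\frac{d}{d\lambda}\psi^\tau_{v,g}\big(Q+\lambda(\delta_o-Q)\big)\Big|_{\lambda=0},$$
where $\delta_o$ is the point mass at $o$. For discrete $Q$, these are finite sums. Let $\widehat\Gamma_{v,g}(o;Q)$ be $\Gamma^\tau_{v,g}(o;Q)$ evaluated at $\tau=\widehat\tau(Q)=\inf\{t:F_Q(t)\ge v_1\}$, and let it be zero if this is undefined.

Next, we estimate each $P_{S_i}$ from a few nearby observations. Choose integers $\kappa\ge0$ and $J,m\ge1$. Let $\mathbf r(s)\in\mathbb R^{k_0}$ be the vector of all monomials in $s$ of degree at most $\kappa$, and let $K=2k_0Jm$. The sample is processed in rounds, the first of which contains all observations.
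\begin{enumerate}
\item As long as at least $K+n^{2/5}$ observations of the round are unassigned, form a new batch $G$ from those $K$ of them whose values $S_i$ have the smallest diameter $h_G$ in the maximum norm.
\item From each batch, remove successively $Jm$ sets of $k_0$ observations. Choose each set so that every vector $\mathbf r(S_i)$ still in the batch is a linear combination of the vectors of the set, with coefficients in $[-1,1]$. Call the removed observations \emph{donors} and the other $K/2$ \emph{recipients}.
\item Divide the $Jm$ sets into $J$ blocks of $m$ sets. For a recipient $i$ and a block $j$, average the $m$ linear combinations to obtain weights $a_{il}$ with
\begin{equation}\label{weights}
|a_{il}|\le1/m,\qquad\sum_{l\in\text{block }j}a_{il}\,\mathbf r(S_l)=\mathbf r(S_i).
\end{equation}
Put $\widehat P_{ij}=\sum_{l\in\text{block }j}a_{il}\delta_{O_l}$.
\item The donors form the next round. Stop when a round has no batch.
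\end{enumerate}
The sets in step 2 always exist. Among the remaining vectors, take a basis of their span with maximal volume. By Cramer's rule the coefficients lie in $[-1,1]$, and the set can be completed to size $k_0$ with zero coefficients. Ties are broken by a fixed rule, so the batches and weights depend only on $S_1,\dots,S_n$. There are at most $1+\log_2n$ rounds. No observation is a recipient twice, and at most $(K+n^{2/5})(1+\log_2n)$ observations never become one.

The estimators $\widehat P_{ij}$ have little bias but much noise, and the nonlinearity of $\psi$ turns this noise into bias. We remove it with a jackknife. For nonempty $I\subseteq\{1,\dots,J\}$, let $\widehat P_{iI}=|I|^{-1}\sum_{j\in I}\widehat P_{ij}$ and $c_I=(-1)^{J-|I|}|I|^J/J!$. Define
$$\widehat\omega_i(\theta)=\one(X_i\le x)\sum_Ic_I\,\widehat\Gamma_{v,g_w}(O_i;\widehat P_{iI})$$
if $i$ is a recipient in some round, and $\widehat\omega_i=0$ otherwise. With $\widehat D=n^{-1}\sum_{i=1}^n\widehat\omega_i$, the Kolmogorov--Smirnov and Cram\'er--von Mises statistics are
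$$T_n^{KS}=\sqrt n\sup_\Theta|\widehat D|,\qquad T_n^{CM}=n\int_\Theta\widehat D^2\,d\Pi,$$
where $\Pi$ is a fixed finite measure.

\section{Distribution of test statistics}\label{secdist}

We need two further assumptions. The H\"older norm of order $\alpha$ bounds the derivatives up to order $\lceil\alpha\rceil-1$, together with the H\"older constants of the highest ones for the remaining exponent.
\begin{enumerate}[label=(A\arabic*),resume=ass]
\item\label{Asmooth} For every measurable $f$ with $|f|\le1$, the map $s\mapsto P_s[f]$ is the restriction to $\mathcal S$ of a function on $[-1,1]^q$ whose H\"older norm of order $\alpha$ is at most $L$.
\item\label{Atune} We have $\alpha>d/4$, $\kappa\ge\alpha-1$ and $J=O(\log\log n)$. For some $\epsilon>0$ and all large $n$,
$$m^{J+1}\ge n^{1+\epsilon},\qquad m\le\min\{n^{1/3},n^{1-d/(4\alpha)-\epsilon}\}.$$
\end{enumerate}
Let $\mathcal P(\alpha,d,L)$ be the class of laws that satisfy \ref{Adim}--\ref{Asmooth}. Assumption \ref{Asmooth} holds if $(T,C,W)$ has a conditional density, with respect to some fixed measure, whose H\"older norm in $s$ is integrable. It is automatic when $\mathcal S$ is finite. In particular, every law covered by CFV satisfies \ref{Adim}--\ref{Asmooth} with $\alpha>d/4$, for their $v_0$ and suitable $v_1,v_2,L$.

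If $\alpha\ge d/2$, one can take $J=3$ and $m=\lceil n^{0.3}\rceil$. The choice
$$\kappa=\lfloor q/4\rfloor,\qquad J=\lceil\log\log n\rceil,\qquad m=\lceil n^{2/J}\rceil$$
works whenever $\alpha>d/4$, because we may suppose that $d\le q$ and lower $\alpha$ to $\min\{\alpha,\kappa+1\}$. Hence $\alpha$, $d$ and $L$ need not be known.

To describe the limit, let $\pi(w\mid v,s)=\PP(W\le w\mid V_T=v,S=s)$ and
\begin{align*}
\Lambda(t)&=-\log\PP(T>t\mid S,B),&\bar H(t)&=\PP(Y\ge t\mid S,B),\\
\mu_g(t)&=\E[g(W)\mid T>t,S,B],&M(t)&=\Delta\one(Y\le t)-\Lambda(\min\{t,Y\}).
\end{align*}
The variable
$$\Psi^g(t)=\exp\{-\Lambda(t)\}\left[g(W)-\int_0^t\frac{g(W)+\mu_g(t)-\mu_g(y)}{\bar H(y)}\,dM(y)+\int_0^t\left(1-\frac{\one(Y\ge y)}{\bar H(y)}\right)d\mu_g(y)\right]$$
takes the place of $g(W)\one(T>t)$, to which it reduces without censoring. For $v\le v_2$, put
$$\omega(v,x,w)=\one(X\le x)\Big\{(1-v)g_w(W)-\Psi^{g_w}(t_S(v))-\pi(w\mid v,S)\big[1-v-\Psi^1(t_S(v))\big]\Big\},$$
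and write $\omega_i$ for its value at observation $i$. For any function $f$ of $(v,x,w)$, let
$$f_\sigma(v,x,w)=\int_0^{v_2}f(u,x,w)\phi_\sigma(u-v)\,du.$$

\subsection{Limiting distributions}

\begin{theorem}\label{TH1}
Under \ref{Adim}--\ref{Atune}, for every $k>0$,
$$\widehat D(\theta)=n^{-1}\sum_{i=1}^n\omega_{i,\sigma}(\theta)+o_p\big(n^{-1/2}(\log n)^{-k}\big),$$
uniformly in $\theta\in\Theta$ and uniformly over $\mathcal P(\alpha,d,L)$. The summands are uniformly bounded and have mean $D_\sigma(\theta)$.
\end{theorem}

Under $H_0$ we have $D_\sigma=0$, so the smoothing causes no bias although $\sigma$ decreases slowly. Under a fixed alternative, the centering is $D_\sigma=D+O(\sigma)$, whereas Theorem 1 of CFV has an unsmoothed centering. For weak convergence, the smoothing must also disappear from the noise, which is the purpose of the next condition.
\begin{enumerate}[label=(A\arabic*),resume=ass]
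\item\label{Acont} For all $w$, $s$ and $v,v'\le v_2$, we have $|\pi(w\mid v,s)-\pi(w\mid v',s)|\le\varpi(|v-v'|)$. Here $\varpi(r)=Lr^\beta$ for some $\beta>0$, or $\mathcal S$ is finite and $\varpi$ is any function with $\varpi(0+)=0$.
\end{enumerate}
It holds trivially under $H_0^*:V_T\indep(X,W,Z)$.

\begin{theorem}\label{TH2}
Assume \ref{Adim}--\ref{Acont}.
\begin{enumerate}[label=(\roman*)]
\item The process $\sqrt n(\widehat D-D_\sigma)$ converges weakly in $\ell^\infty(\Theta)$ to a centered Gaussian process $\mathbb G$ with covariance function $\operatorname{Cov}(\omega(\theta),\omega(\theta'))$. In particular, under $H_0$,
$$T_n^{KS}\xrightarrow{d}\sup_\Theta|\mathbb G|,\qquad T_n^{CM}\xrightarrow{d}\int_\Theta\mathbb G^2\,d\Pi.$$
\item Let the law depend on $n$, with $\mathcal S$, $\varpi$ and all constants fixed. Suppose that the covariance function of $\omega$ converges uniformly to that under a null law satisfying the same assumptions, with limit process $\mathbb G$. Suppose also that $\sqrt nD\to D_1$ uniformly in $v\le v_2$ and $(x,w)$, where $D_1$ is continuous in $v$, uniformly in all arguments. Then $\sqrt n\widehat D$ converges weakly to $\mathbb G+D_1$.
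\end{enumerate}
\end{theorem}

For categorical data, differencing $\omega$ in $(x,w)$ replaces the event $\{X\le x,W\le w\}$ by $\{X=x,W=w\}$. Call the result $\omega^\circ$, and let $\omega^{\rm CFV}$ be the function denoted by $\omega_i$ in Theorem 1 of CFV. After division by $\PP(X=x,W=w)$, these determine the two limit processes.

\begin{proposition}\label{compare}
Assume $H_0$ and the conditions of CFV, and take $B=W$. Then $\omega^{\rm CFV}-\omega^\circ$ is uncorrelated with the whole process $\omega^\circ$, and it vanishes under $H_0^*$. Hence the covariance function of $\omega^{\rm CFV}$ exceeds that of $\omega^\circ$ by a nonnegative definite function.
\end{proposition}

\subsection{Bootstrap approximations}

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent standard normal variables, independent of the data, and put
$$T_n^*=\sup_\Theta\Big|n^{-1/2}\sum_{i=1}^n\varepsilon_i(\widehat\omega_i-\widehat D)\Big|.$$
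The test of level $\gamma\in(0,1)$ rejects when $T_n^{KS}$ exceeds the $(1-\gamma)$-quantile of $T_n^*$ given the data. We have to exclude a degenerate limit, which occurs for example when $W$ is a function of $(X,Z)$.
\begin{enumerate}[label=(A\arabic*),resume=ass]
\item\label{Avar} $\operatorname{Var}\big(\int_0^v\omega(u,x,w)\,du\big)\ge1/L$ for some $(v,x,w)\in\Theta$.
\end{enumerate}
Let $\mathcal P_0(\alpha,d,L)$ consist of the laws in $\mathcal P(\alpha,d,L)$ that satisfy \ref{Avar} and $H_0$. The level statement below uses neither $H_0^*$ nor \ref{Acont}.

\begin{theorem}\label{TH3}
Assume \ref{Adim}--\ref{Atune} and \ref{Avar}. The rejection probability tends to $\gamma$ uniformly over $\mathcal P_0(\alpha,d,L)$, and to one under every fixed law with $\sup_\Theta|D|>0$. In the setting of Theorem \ref{TH2}(ii), its lower limit is at least $\PP(\sup_\Theta|\mathbb G+D_1|>r)$ for every $r$ such that $\PP(\sup_\Theta|\mathbb G|<r)>1-\gamma$.
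\end{theorem}

\subsection{Necessity of the smoothness condition}

Let $d\ge1$ be an integer and $0\le\varrho\le1/4$. Under the law $\PP_\varrho$, let $X$ be uniform on $[0,1]^d$, let $Z$ be an independent random sign and let $C=2$. Given $(X,Z)=(x,z)$, let $(W,T)$ have density
$$f_\varrho(w,t\mid x,z)=\tfrac12\{1+wz/2+\varrho w(2t-1)\},\qquad w=\pm1,\quad 0\le t\le1.$$

\begin{theorem}\label{TH4}
For $\varrho>0$, the law $\PP_\varrho$ follows an identified model \eqref{model} with a valid instrument and an endogenous treatment. Let $\alpha>0$, and consider any sequence of tests such that
\begin{equation}\label{valid}
\limsup_{n\to\infty}\ \sup_{\PP\in\mathcal P_0(\alpha,d,L)}\PP(\text{reject})\le\gamma\qquad\text{for every }L.
\end{equation}
If $0<\varrho_n=O(n^{-4\alpha/(4\alpha+d)})$, then $\limsup_n\PP_{\varrho_n}(\text{reject})\le\gamma$.
\end{theorem}

For $\alpha\le d/4$, this includes $\varrho_n=c_0n^{-1/2}$ for every $c_0>0$. The same sequence satisfies \ref{Avar} and the conditions of Theorem \ref{TH2}(ii), with
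$$D_1(v,x,w)=\tfrac12c_0v(1-v)\PP(X\le x)\one(-1\le w<1).$$
For $\alpha>d/4$, Theorem \ref{TH3} therefore gives limiting power close to one when $c_0$ is large. Thus \emph{a test that satisfies \eqref{valid} and detects these $n^{-1/2}$-alternatives exists if and only if $\alpha>d/4$}.

\section{Conclusion and future research}\label{secconc}

Exogeneity can be tested at the parametric rate from censored durations without restricting the covariates, the instrument or the treatment to finitely many values. The price is smoothness of order above $d/4$ in $(X,Z)$, and this cannot be reduced.

Our results are asymptotic, and we have not studied finite samples. Since the jackknife weights grow exponentially in $J$, the practical choice of $J$, $m$ and $\sigma$ needs separate work. Like CFV, we use only ranks bounded away from one, and we assume conditionally independent censoring. We also do not know whether the rate in Theorem \ref{TH4} can be attained for this problem when $\alpha<d/4$.

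\appendix
\section*{Appendices}

Throughout, $n$ is large. The symbol $\lesssim$, the small constant $c>0$ and all order symbols depend only on the fixed quantities in the assumptions, so every bound is uniform in the law. We write $\ell_n$ for a power of $\log n$ that may change from line to line. By \ref{Atune}, $m$ grows faster than every power of $\log n$, and
$$K\le\ell_nm,\qquad\sum_I|c_I|\le2^JJ^J/J!\le6^J\le\ell_n,\qquad\ell_n^{J+1}=n^{o(1)}.$$

Fix $p\in[3/2,2)$ with $(1+\epsilon)(1-1/p)>1/2$. For a finite complex measure $e$ on the range of $O$, let
$$\|e\|=\sup\Big(\sum_k\big|e(Y\in E_k,\Delta=\delta,W\in b,W\le w)\big|^p\Big)^{1/p},$$
where the supremum is over $\delta$, $b$, $w$ and finite families of disjoint intervals $E_k$. This seminorm is at most the total variation norm $\|e\|_{TV}$. For a function on $[0,\tau]$, let $\|f\|_{[p]}$ be the sum of its supremum norm and its $p$-variation seminorm. This norm is submultiplicative. If $f$ is left- or right-continuous and $G$ is right-continuous of bounded variation, the inequality of \citet{Young} gives
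\begin{equation}\label{young}
\Big\|\int_0^\cdot f\,dG\Big\|_{[p]}\lesssim\|f\|_{[p]}\|G\|_{[p]}.
\end{equation}
Common jumps are allowed, since the integral is a limit of left- or right-endpoint Riemann sums, to which that inequality applies.

Call a function on $\Theta$ \emph{$a$-tame} if $|f(\theta)-f(\theta')|\le\sum_l|\chi_l(\theta_l)-\chi_l(\theta_l')|$, where the sum is over coordinates and the \emph{controls} $\chi_l$ are nondecreasing with values in $[0,a]$. Controls can be added and integrated along with the functions.

\section{Technical lemmas}

\begin{lemma}\label{Lanalytic}
Assume \ref{Acens} and \ref{Afollow}. Fix $s\in\mathcal S$ and $\theta\in\Theta$, and write $\psi=\psi^{\tau_s}_{v,g_w}$ and $\Gamma=\Gamma^{\tau_s}_{v,g_w}$. Consider only measures and points $o$ carried by the cells in $\mathcal B_s$. There is $\rho=c\sigma$ such that the following holds for $Q=P_s+e$ with $\|e\|\le\rho$.
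\begin{enumerate}[label=(\roman*)]
\item $\psi(Q)=\psi(P_s)+\sum_{k\ge1}L_k(e,\dots,e)$, where $L_k(e_1,\dots,e_k)$ is the integral of a bounded, symmetric, measurable kernel against $e_1\otimes\dots\otimes e_k$. Uniformly in $k$,
$$|L_k(e_1,\dots,e_k)|\lesssim\sigma^{-1}\prod_{l=1}^k(3\|e_l\|/\rho).$$
\item $|\Gamma(o;Q)-\Gamma(o;P_s)|\lesssim\sigma^{-3}\|e\|$, and
$$\int\{\Gamma(o;Q)-\Gamma(o;P_s)\}\,dP_s(o)=-\sum_{k\ge2}(k-1)L_k(e,\dots,e).$$
\item If $Q$ is real and $\|Q\|_{TV}\le k_0$, then $\theta\mapsto\one(x'\le x)\Gamma(o;Q)$ is $O(\sigma^{-2})$-tame for every $x'$, and $|\widehat\Gamma_{v,g_w}(o;Q)-\Gamma(o;Q)|\le n^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $\|e\|\le1/(4L)$. On $[0,\tau_s]$ we have $|H_b|\ge1/(2L)$, and $H_b$, $H_b^g$, $N_b$ and $N_b^g$ have bounded $\|\cdot\|_{[p]}$-norms. So has $1/H_b$, and \eqref{young} gives $\|F_Q\|_{[p]}+\|A_Q^g\|_{[p]}\lesssim1$.

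The maps $Q\mapsto F_Q,A_Q^g,\psi(Q)$ are built from linear maps by sums, products, reciprocals, composition with entire functions and Stieltjes integration. These operations are holomorphic in the Banach algebra of functions of bounded variation. Hence the maps are holomorphic when $e$ ranges over the above ball in any finite-dimensional space of measures. Schwarz's lemma gives $\sup_{[0,\tau_s]}|F_Q-F_s|\lesssim\|e\|$. Choose $\rho=c\sigma$ such that
\begin{equation}\label{close}
\sup_{[0,\tau_s]}|F_Q-F_s|\le\sigma\qquad\text{whenever }\|e\|\le2\rho.
\end{equation}
The functions $\Phi$ and $\Phi'$ are bounded on the strip $|\operatorname{Im}z|\le1$. Therefore $\|\Phi((v-F_Q)/\sigma)\|_{[p]}\lesssim\sigma^{-1}$, and \eqref{young} yields $|\psi(Q)|\lesssim\sigma^{-1}$ for $\|e\|\le2\rho$.

(i) Cauchy's estimates for $\lambda\mapsto\psi(P_s+\lambda e)$ give the expansion, with $|L_k(e,\dots,e)|\lesssim\sigma^{-1}(\|e\|/\rho)^k$. Polarization costs a factor $k^k/k!\le3^k$. To obtain the kernels, consider maps whose Taylor term of each order $k$ has the form $\int a(\cdot\,;o_1,\dots,o_k)\,de^{\otimes k}$, where $a$ is measurable, bounded and of uniformly bounded variation in time. The maps $H_b^g$ and $N_b^g$ have this property, with indicator kernels. The operations listed above preserve it, the last one by Fubini's theorem. This argument applies to the expansion around any $Q$ in the ball.

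(ii) Since $\|\delta_o-Q\|\le3$, we may apply Cauchy's formula on the circle
\begin{equation}\label{circle}
Q'=Q+\lambda(\delta_o-Q),\qquad|\lambda|=\rho/3.
\end{equation}
It gives $|\Gamma(o;Q)|\lesssim\sigma^{-2}$ for $\|e\|\le\rho$, and Schwarz's lemma proves the first claim. By the kernel form of the derivative, $\int\Gamma(o;Q)\,dP_s(o)=f(1)-f'(1)$ with $f(\lambda)=\psi(P_s+\lambda e)$. Inserting (i) proves the second.

(iii) On \eqref{circle}, $\|Q'\|_{TV}\lesssim1$, so the variation of $A^g_{Q'}$ is $O(\int|g|\,d|Q'|)$ for every bounded $g$. As $F_{Q'}$ does not involve $g$, Cauchy's formula gives
$$|\Gamma^{\tau_s}_{v,g}(o;Q)|+\sigma|\partial_v\Gamma^{\tau_s}_{v,g}(o;Q)|\lesssim\sigma^{-1}\int|g|\,d(|Q|+\delta_o).$$
Now $\Gamma^{\tau_s}_{v,g}$ is linear in $g$. We can thus take as controls suitable multiples of $v$, of $\one(x'_l\le x_l)$ and of the marginal distribution functions of $W$ under $|Q|+\delta_o$.

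Finally, \eqref{close} and right-continuity imply that $\widehat\tau(Q)\le\tau_s$ and $F_s(\widehat\tau(Q))\ge v_1-\sigma$. Hence $\operatorname{Re}F_{Q'}\ge v_1-2\sigma$ on $[\widehat\tau(Q),\tau_s]$. Since $|\Phi(z)|\le2\Phi(\operatorname{Re}z)$ on the strip, this interval contributes $O(\exp(-c/\sigma^2))$ to $\psi(Q')$. Cauchy's formula completes the proof.
\end{proof}

\begin{lemma}\label{Linfluence}
Assume \ref{Acens} and \ref{Afollow}.
\begin{enumerate}[label=(\roman*)]
\item We have $|\omega|\lesssim1$ and $\omega(0,x,w)=0$. For fixed $v$, the map $w\mapsto\Psi^{g_w}(t_S(v))$ is $O(1)$-tame, and $\omega_\sigma$ is $O(\log n)$-tame. For $|g|\le1$ and $v\le v'\le v_2$,
\begin{equation}\label{incr}
|\Psi^g(t_S(v'))-\Psi^g(t_S(v))|\lesssim v'-v+\one(v\le V_T\le v').
\end{equation}
\item We have $\E\omega=D$ and $\sup_\Theta|\one(X\le x)\Gamma^{\tau_S}_{v,g_w}(O;P_S)-\omega_\sigma(\theta)|\le n^{-2}$.
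\end{enumerate}
\end{lemma}
\begin{proof}
(i) The functions $f^g$ from the proof of Proposition \ref{ident} are $1$-Lipschitz after composition with $t_s$, and $f^1,\bar H\ge1/L$ on $[0,\tau_s]$. Thus $\Lambda\circ t_s$ and $\mu_g\circ t_s$ are bounded and Lipschitz. Since $M$ jumps only at $T$, we obtain \eqref{incr} and the bound on $\omega$. Also $\Psi^g(0)=g(W)$, so $\omega(0,x,w)=0$. For fixed $v$, both $\Psi^{g_w}(t_S(v))$ and $\pi(w\mid v,S)$ are integrals of $g_w$ against signed measures of total variation $O(1)$, and are therefore $O(1)$-tame in $w$. Smoothing multiplies the controls by $O(\sigma^{-1})$ and produces an $O(\sigma^{-1})$-Lipschitz function of $v$.

(ii) Let $S=s$ and $B=b$. At $P_s$, we have $H_b=H_b(0)\bar H$, $H_b^g=\mu_gH_b$, $dN_b^g/H_b=\mu_g\,d\Lambda-d\mu_g$ and $R_b^g=\mu_g(0)-\mu_g$. The derivatives of $\Lambda_b(t)$ and $R_b^g(t)$ in the direction $\delta_O$ are therefore
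$$\int_0^t\frac{dM}{H_b}\qquad\text{and}\qquad\int_0^t\frac{\{g(W)-\mu_g(y)\}\,dM(y)+\one(Y\ge y)\,d\mu_g(y)}{H_b(y)}.$$
By the product rule, the derivative of $\bar F^g$ is $\Psi^g$. As $\bar F_Q^g$ is homogeneous of degree one in $Q$, its derivative in the direction $\delta_O-P_s$ is $\Psi^g-\bar F^g$. This has conditional mean zero by the kernel form, and Proposition \ref{ident} gives $\E\omega=D$.

Let a dot denote differentiation in the direction $\delta_O-P_s$, and let $g=g_w$ and $\bar g=P_s[g(W)]$. Then $\dot F=\bar F^1-\Psi^1$, $A^g+\dot A^g=g(W)\bar F^1-\Psi^g-\bar g\dot F$ and
$$\Gamma(O;P_s)=\int_0^{\tau_s}\Phi\Big(\frac{v-F_s}\sigma\Big)\,d(A^g+\dot A^g)-\int_0^{\tau_s}\phi_\sigma(F_s-v)\dot F\,dA^g.$$
By Fubini's theorem, the first integral is $\int_0^{v_2}(A^g+\dot A^g)(t_s(u))\phi_\sigma(u-v)\,du+O(\exp(-c/\sigma^2))$. In the second, the substitution $t=t_s(u)$ turns $dA^g$ into $\{\pi(w\mid u,s)-\bar g\}\,du$. The terms in $\bar g$ cancel, and the claim follows.
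\end{proof}

\begin{lemma}\label{Llocal}
Assume \ref{Adim}--\ref{Atune} and condition on $S_1,\dots,S_n$.
\begin{enumerate}[label=(\roman*)]
\item In each round, $\max_Gh_G\le n^{-c}$ and $\sum_GKh_G^{2\alpha}\le n^{1/2-c}$. The set $\mathcal B_{S_i}$ is the same for all $i$ in a batch.
\item For a recipient $i\in G$, we have $\|\widehat P_{ij}\|_{TV}\le k_0$ and $\|\E\widehat P_{ij}-P_{S_i}\|_{TV}\lesssim h_G^\alpha$. On an event $\mathcal E_{ij}$ that depends only on block $j$ and has probability at least $1-n^{-4}$,
$$\|\widehat P_{ij}-\E\widehat P_{ij}\|\lesssim(\log n/m)^{1-1/p}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $N$ observations are unassigned. By \ref{Adim}, one cube of side $(LK/N)^{1/d}$ contains at least $K$ of them, so $h_G\le(LK/N)^{1/d}$. The first bound follows from $N\ge n^{2/5}$ and $K\le\ell_nn^{1/3}$. For the $l$-th batch counted from the end, $N\ge lK$. With $\nu=\min\{2\alpha/d,4/5\}$, Assumption \ref{Atune} gives
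$$\sum_GKh_G^{2\alpha}\lesssim K\sum_{l\le n/K}l^{-\nu}\lesssim n(K/n)^\nu\le n^{1/2-c}.$$
Lastly, $P_s(W\in b)$ is uniformly continuous in $s$ by \ref{Asmooth}, and takes no value in $(0,1/L)$ by \ref{Afollow}.

(ii) A block has $k_0m$ members, which gives the first bound. For the second, expand $s\mapsto P_s[f]$ around $S_i$. Its Taylor polynomial is reproduced exactly by \eqref{weights}, and the remainder is $O(h_G^\alpha)$ uniformly in $|f|\le1$.

For the third, treat positive and negative weights separately, and so suppose that $0\le a_{il}\le1/m$. Let $\widehat\mu=m\sum_la_{il}\delta_{O_l}$ and $\mu=\E\widehat\mu$, both of mass at most $k_0m$. Cut each coordinate axis of $(Y,W)$ into $O(m)$ points and open intervals, each interval having marginal $\mu$-mass at most one. Every set $E$ in the definition of $\|\cdot\|$ then lies between two members of a fixed family of $n^{O(1)}$ sets, whose $\mu$-masses differ by $O(1)$. By Bernstein's inequality and a union bound, with the required probability,
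$$|\widehat\mu(E)-\mu(E)|\lesssim\sqrt{\mu(E)\log n}+\log n\qquad\text{for all }E.$$
The left side is also at most $(\widehat\mu+\mu)(E)$. Using this bound when $(\widehat\mu+\mu)(E)\le\log n$, we find that $|\widehat\mu(E)-\mu(E)|^2\lesssim(\widehat\mu+\mu)(E)\log n$ in all cases. The values $z_k$ of $(\widehat\mu-\mu)/m$ on disjoint sets of this kind thus satisfy $\sum|z_k|\lesssim1$ and $\sum z_k^2\lesssim\log n/m$. We conclude by H\"older's inequality, $\sum|z_k|^p\le(\sum|z_k|)^{2-p}(\sum z_k^2)^{p-1}$.
\end{proof}

\begin{lemma}\label{Ljack}
We have $\sum_Ic_I=1$. Let $L_k$ be a $k$-linear form with $k\le J$, and let $e_I=|I|^{-1}\sum_{j\in I}e_j$. Then $\sum_Ic_IL_k(e_I,\dots,e_I)$ is the average of $L_k(e_{j_1},\dots,e_{j_k})$ over all $k$-tuples of distinct indices.
\end{lemma}
\begin{proof}
After expansion, a tuple with $r$ distinct indices has coefficient
$$\frac1{J!}\sum_{l=0}^{J-r}\binom{J-r}{l}(-1)^{J-r-l}(r+l)^{J-k}.$$
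The sum is a difference of order $J-r$ of a monic polynomial of degree $J-k$. It is zero for $r<k$ and $(J-k)!$ for $r=k$. The case $k=r=0$ gives $\sum_Ic_I=1$.
\end{proof}

\begin{lemma}\label{Lmax}
Let $f_1,\dots,f_N$, with $N\le n$, be $n^2$-tame functions such that $|f_l|\le\bar f_l$ for constants $\bar f_l$. If the $\varepsilon_l$ are independent standard normal variables or random signs, then
$$\E\sup_\Theta\Big|\sum_l\varepsilon_lf_l\Big|\lesssim\Big\{\Big(1+\sum_l\bar f_l^2\Big)\log n\Big\}^{1/2}.$$
For independent random functions with these properties, the same bound holds for $\E\sup_\Theta|\sum_l(f_l-\E f_l)|$.
\end{lemma}
\begin{proof}
Cut each axis into at most $n^3+1$ intervals on which the sum of the controls varies by at most one. In each of the resulting $n^{O(1)}$ boxes, $\sum_l\varepsilon_lf_l$ varies by $O(\max_l|\varepsilon_l|)$. Apply the sub-Gaussian maximal inequality to one point per box. The second statement follows by symmetrization.
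\end{proof}

\section{Main proofs}

\subsection{Proof of Theorem \ref{TH1}}

Condition on $S_1,\dots,S_n$. For a recipient $i\in G$, let $e_{ij}=(\widehat P_{ij}-P_{S_i})\one(\mathcal E_{ij})$, with averages $e_{iI}$. By Lemma \ref{Llocal}, the measures $e_{i1},\dots,e_{iJ}$ are independent, $\|P_{S_i}+e_{iI}\|_{TV}\le k_0$, and
$$\|e_{iI}\|\lesssim\eta_G:=(\log n/m)^{1-1/p}+h_G^\alpha,\qquad\|\E e_{ij}\|\lesssim h_G^\alpha+n^{-4}.$$
The maximum $\eta$ of the $\eta_G$ decreases faster than every power of $1/\log n$, so Lemma \ref{Lanalytic} applies. Define
$$r_i(\theta)=\one(X_i\le x)\sum_Ic_I\left\{\Gamma^{\tau_{S_i}}_{v,g_w}(O_i;P_{S_i}+e_{iI})-\Gamma^{\tau_{S_i}}_{v,g_w}(O_i;P_{S_i})\right\}.$$
This function is $\ell_n$-tame and bounded by $\ell_n\eta$. For the at most $\ell_nn^{2/5}$ observations that never become recipients, put $r_i=-\omega_{i,\sigma}$. With probability at least $1-n^{-2}$, all events $\mathcal E_{ij}$ occur. In that case, Lemmas \ref{Lanalytic}(iii) and \ref{Linfluence}(ii) give
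\begin{equation}\label{scores}
\widehat\omega_i=\omega_{i,\sigma}+r_i+O(n^{-1})\qquad\text{uniformly in $i$ and $\theta$}.
\end{equation}

We now bound $\sum_ir_i$ over the recipients of one round. Let $\bar r_i$ be the expectation of $r_i$ given the donors of that round. Given these donors, the $r_i$ are independent, so Lemma \ref{Lmax} gives
\begin{equation}\label{term1}
\E\sup_\Theta\Big|\sum_i(r_i-\bar r_i)\Big|\le\ell_n(1+\sqrt n\,\eta).
\end{equation}
By Lemma \ref{Lanalytic}(ii),
\begin{equation}\label{rbar}
\bar r_i=-\one(X_i\le x)\sum_{k\ge2}(k-1)\sum_Ic_IL_k(e_{iI},\dots,e_{iI}),
\end{equation}
and hence $|\bar r_i|\le\ell_n\eta_G^2$. The batches of a round are disjoint, so the sums of $\bar r_i$ over different batches are independent. There are at most $n/K$ batches, and $1-1/p\ge1/3$. Lemmas \ref{Lmax} and \ref{Llocal}(i) therefore yield
\begin{equation}\label{term2}
\E\sup_\Theta\Big|\sum_i(\bar r_i-\E\bar r_i)\Big|\le\ell_n\Big(1+\sum_GK^2\eta_G^4\Big)^{1/2}\le\ell_n\big(\sqrt n\,m^{-1/6}+n^{1/2-c}\big).
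\end{equation}

It remains to bound $\E\bar r_i$. For $k\le J$, Lemma \ref{Ljack} leaves only terms with distinct blocks in \eqref{rbar}. By independence and the kernel form of $L_k$, such a term has mean $L_k(\E e_{ij_1},\dots,\E e_{ij_k})$. These orders thus contribute at most $\ell_n(h_G^{2\alpha}+n^{-8})$. By Lemma \ref{Lanalytic}(i), the orders $k>J$ contribute at most
$$(\ell_n\eta_G)^{J+1}\le n^{o(1)}\big(m^{-(J+1)(1-1/p)}+h_G^{2\alpha}\big).$$
Assumption \ref{Atune}, the choice of $p$ and Lemma \ref{Llocal}(i) now give
\begin{equation}\label{term3}
\sup_\Theta\sum_i|\E\bar r_i|\le n^{1/2-c}.
\end{equation}
Add \eqref{term1}, \eqref{term2} and \eqref{term3} over the $O(\log n)$ rounds, and add $\ell_nn^{2/5}$ for the remaining observations. The total is $o(\sqrt n(\log n)^{-k})$ for every $k$, uniformly in $S_1,\dots,S_n$. The theorem follows from \eqref{scores}, Markov's inequality and Lemma \ref{Linfluence}. \qed

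\subsection{Proof of Theorem \ref{TH2}}

We first show that the class $\{\omega(v,x,w):v\le v_2\}$ has $L_2$ bracketing numbers that are polynomial in the inverse bracket size. This property is preserved by sums and products of bounded classes, and it holds for indicators of orthants. For $\Psi^{g_w}(t_S(v))$ and $\pi(w\mid v,S)$, inequality \eqref{incr} and Assumption \ref{Acont} reduce the problem to a grid of polynomial size in $v$. At each grid point the functions are tame in $w$, and cutting the axes according to the expected controls gives the brackets. If $\mathcal S$ is finite, the functions $\pi(w\mid v,\cdot)$ lie in a bounded finite-dimensional set and need no grid.

Let $\mathbb G_n=n^{-1/2}\sum_i(\omega_i-D)$. For a uniformly bounded class with $L_2$-norms below $\delta$ and bracketing integral $\mathcal J(\delta)$, the expected supremum of the empirical process is $O(\mathcal J(\delta)+\mathcal J(\delta)^2\delta^{-2}n^{-1/2})$ \citep[Lemma 19.36]{vdV}. Hence $\sup|\mathbb G_n|=O_p(1)$, and $\mathbb G_n$ is asymptotically equicontinuous for the standard deviation semimetric of $\omega$, also when the law depends on $n$. These semimetrics converge uniformly to a totally bounded one. With Lindeberg's theorem, this proves that $\mathbb G_n$ converges weakly to $\mathbb G$.

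By \eqref{incr} and \ref{Acont}, the distance between $(v,x,w)$ and $(v',x,w)$ tends to zero uniformly as $|v-v'|\to0$. Since $\mathbb G_n(0,x,w)=0$ and $v_0<v_2$, it follows that $\sup_\Theta|(\mathbb G_n)_\sigma-\mathbb G_n|=o_p(1)$. By Theorem \ref{TH1}, $\sqrt n(\widehat D-D_\sigma)$ converges weakly to $\mathbb G$ in both parts. In part (ii), the same smoothing argument gives $\sqrt nD_\sigma\to D_1$ uniformly on $\Theta$. The limits of the statistics follow by continuous mapping. \qed

\subsection{Proof of Proposition \ref{compare}}

When $B=W$, we have $\mu_g=g(W)$ and $\Psi^g=g(W)\Psi^1$. Let $\widetilde\Psi^1$ be the version of $\Psi^1$ for the one-element partition, evaluate both at $t_S(v)$, and put $\pi^\circ=\PP(W=w\mid V_T=v,S)$. Under $H_0$, the definitions read
\begin{align*}
\omega^\circ&=\one(X=x)\{\one(W=w)-\pi^\circ\}(1-v-\Psi^1),\\
\omega^{\rm CFV}&=\one(X=x)\{\one(W=w)(1-v-\Psi^1)-\pi^\circ(1-v-\widetilde\Psi^1)\}.
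\end{align*}
Their difference is $\zeta=\one(X=x)\pi^\circ(\widetilde\Psi^1-\Psi^1)$, which vanishes under $H_0^*$.

Let $M^T(t)=\one(T\le t)-\Lambda(\min\{t,T\})$. Since $C\indep(T,W)\mid S$, for either partition we have
$$\E[\Psi^1(t)\mid T,S,W]=\exp\{-\Lambda(t)\}\Big[1-\int_0^t\exp(\Lambda)\,dM^T\Big]=\one(T>t).$$
Thus $\E[\zeta\mid T,S,W]=0$. Let $\omega^T$ be $\omega^\circ$ with $M$ replaced by $M^T$. It is a function of $(T,S,W)$. Moreover $\E[\omega^T\mid O,S]=\omega^\circ$, because the increments of $M^T$ after censoring have conditional mean zero. As $\zeta$ is a function of $(O,S)$, we obtain $\E[\zeta(\theta)\omega^\circ(\theta')]=\E[\zeta(\theta)\omega^T(\theta')]=0$. \qed

\subsection{Proof of Theorem \ref{TH3}}

We use the following special case of Proposition 2.1, Corollary 4.2 and Lemma A.1 of \citet{CCK}. Consider $n$ centered i.i.d.\ vectors with $n^{O(1)}$ coordinates, each of variance one and bounded by $O(\log n)$. Uniformly over hyperrectangles, the law of their normalized sum is within $o(1)$ of the Gaussian law with the same covariance, and the conditional law of its empirically centered Gaussian multiplier version is within $o_p(1)$ of it. Moving all faces of a hyperrectangle by at most $\delta$ changes its Gaussian probability by $O(\delta\sqrt{\log n})$.

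Let $\xi_i=\omega_{i,\sigma}-D_\sigma$, with average $\bar\xi$, and let $T_n^0=\sqrt n\sup_\Theta|\widehat D-D_\sigma|$. By Theorem \ref{TH1}, and by \eqref{scores} together with Lemma \ref{Lmax} for the functions $r_i-n^{-1}\sum_lr_l$,
$$T_n^0=\sup_\Theta\Big|n^{-1/2}\sum_i\xi_i\Big|+o_p((\log n)^{-2}),\qquad T_n^*=\sup_\Theta\Big|n^{-1/2}\sum_i\varepsilon_i(\xi_i-\bar\xi)\Big|+o_p((\log n)^{-2}).$$
Cut $\Theta$ into $n^{O(1)}$ boxes on which the expected controls of $\xi_i$ vary by at most $1/n$. On each box, the oscillation of $\xi_i$ is bounded by a variable of size $O(\log n)$ and mean $O(1/n)$. By Bernstein's inequality, the sums of these variables are $O_p((\log n)^2)$ simultaneously for all boxes. Both suprema may therefore be restricted to a set $\mathcal N$ with one point per box.

Let $\mathcal N_1$ contain the points of $\mathcal N$ at which $\operatorname{Var}\xi_i\ge(\log n)^{-2}$. On $\mathcal N\setminus\mathcal N_1$, the first maximum is $o_p(1)$ by Bernstein's inequality. So is the second, since the empirical variances there are all at most $2(\log n)^{-2}$ with probability tending to one. Further,
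$$\int_0^v\omega_\sigma(u,x,w)\,du=\int_0^v\omega(u,x,w)\,du+O(\sigma).$$
By \ref{Avar} and Minkowski's inequality, some point of $\Theta$, and hence some point of $\mathcal N_1$, has variance at least $c$.

Let $\Xi_n$ be the largest absolute coordinate of a centered Gaussian vector with the covariance of $(\xi_i(\theta))_{\theta\in\mathcal N_1}$. Then $\PP(\Xi_n\le r)\lesssim r$. Apply the quoted results to the standardized coordinates. They show that both maxima over $\mathcal N_1$ are close to $\Xi_n$ in Kolmogorov distance, and that $\sup_r\PP(|\Xi_n-r|\le(\log n)^{-2})\to0$. In particular, these maxima exceed those over $\mathcal N\setminus\mathcal N_1$ with probability tending to one. Consequently,
$$\sup_r|\PP(T_n^0\le r)-\PP(\Xi_n\le r)|=o(1),\qquad\sup_r|\PP(T_n^*\le r\mid\text{data})-\PP(\Xi_n\le r)|=o_p(1),$$
uniformly in the law.

The distribution of $\Xi_n$ is continuous. For every small $\delta>0$, the critical value thus lies between its $(1-\gamma-\delta)$- and $(1-\gamma+\delta)$-quantiles with probability tending to one. Under $H_0$ we have $T_n^{KS}=T_n^0$, which proves the level statement. Under a fixed alternative, $T_n^0$ and the critical value are $O_p(\sqrt{\log n})$. Since $D$ is Lipschitz in $v$ and vanishes at $v=0$, we have $D_\sigma=D+O(\sigma)$, and consistency follows. In the setting of Theorem \ref{TH2}(ii), $T_n^0$ converges in distribution to $\sup_\Theta|\mathbb G|$. The critical value is then at most $r$ with probability tending to one, which gives the last claim. \qed

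\subsection{Proof of Theorem \ref{TH4}}

A structural function must satisfy $\PP_\varrho(T\le\varphi(x,Z,u)\mid X=x,W=w)=u$ for $w=\pm1$. Adding and subtracting these two equations gives
$$\varphi(x,z,u)=u+zk(u),\qquad k(u)+2\varrho k(u)^2=2\varrho u(1-u).$$
There is exactly one solution with $|k|\le1/2$. It satisfies $k(0)=k(1)=0$ and $|k'|\le1/2$, so $\varphi(x,z,\cdot)$ is an increasing bijection of $[0,1]$. The model therefore holds and is identified. As $\PP_\varrho(U\le u\mid X,Z)=u+Zk(u)$, the treatment is endogenous.

We now write $\PP_{\varrho_n}$ as a mixture of null laws. Fix $a\ge1$, and put $\delta=\varrho_n^{1/2}$ and $h=(\delta/a)^{1/\alpha}$. Take a smooth function $\vartheta$, supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\vartheta(x-k)^2=1$. For a family of signs $\lambda=(\lambda_k)$, let $b_\lambda(x)=\delta\sum_k\lambda_k\vartheta(x/h-k)$. Keep the law of $(X,Z,C)$, and give $(W,T)$ the conditional density
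$$f^\lambda(w,t\mid x,z)=\tfrac12\{1+wz/2+wb_\lambda(x)\}\{1+b_\lambda(x)(2t-1)\}.$$
Under this law $T\indep(W,Z)\mid X$, so $Z$ is exogenous and $H_0^*$ holds. The H\"older norms of $b_\lambda$ and $b_\lambda^2$ are $O(\delta h^{-\alpha})=O(a)$. There is no censoring, so
$$\omega=\one(X\le x)\{g_w(W)-\PP(W\le w\mid S)\}\{\one(V_T\le v)-v\},$$
and \ref{Avar} holds. For large $n$, all these laws therefore belong to $\mathcal P_0(\alpha,d,L)$, for some $L$ that depends on $a$ but not on $n$.

Let the signs be independent and uniform. Then $\E b_\lambda=0$ and $\E b_\lambda^2=\varrho_n$, so $\E f^\lambda=f_{\varrho_n}$. For an independent copy $\lambda'$, put
$$\Omega(\lambda,\lambda')=\int\Big(\frac{f^\lambda}{f_{\varrho_n}}-1\Big)\Big(\frac{f^{\lambda'}}{f_{\varrho_n}}-1\Big)\,d\PP_{\varrho_n}\ge-1.$$
Given $\lambda'$, this variable has mean zero and depends on $O(h^{-d})$ signs. Changing one sign changes it by $O(\delta^2h^d)$. A centered function of independent variables with bounded differences $c_k$ has moment generating function at most $\exp(t^2\sum c_k^2/8)$ \citep{McD}. Hence the chi-square divergence of the mixture of $n$-fold product laws from $\PP_{\varrho_n}^{\otimes n}$ satisfies
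$$1+\chi^2=\E(1+\Omega)^n\le\E\exp(n\Omega)\le\exp\{O(n^2\delta^4h^d)\}=\exp\{O(a^{-d/\alpha})\},$$
where we used $n^2\varrho_n^{2+d/(2\alpha)}=O(1)$. The last constant does not depend on $a$. By \eqref{valid} and the Cauchy--Schwarz inequality, the power at $\PP_{\varrho_n}$ is at most $\gamma+o(1)+\sqrt{\chi^2}$. Let $n\to\infty$ and then $a\to\infty$. \qed

\end{document}
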